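# Thresholds for Reforming an Unfair Allocation Among Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ agents with additive utilities hold $s$ indivisible goods each. We study how many exchanges of one good for another are needed, in the worst case, to reach envy-freeness up to one good (EF1). The known bounds leave a factor of two open when $n>s$. We show that, as $n$ and $s$ tend to infinity, the answer is $(1/2+o(1))ns$ if and only if $\ln n=o(s)$, and $(1-o(1))ns$ if and only if $\ln n$ grows faster than every power of $s$. When $\ln n\sim\lambda s$, we determine the leading constant explicitly, except for $\lambda$ in an interval of approximately $(0.233,0.293)$, where our bounds nearly match. The constant equals $2/3$ whenever $2^s\le n\le 2^{O(s)}$. Our upper bounds are existential and come from coupling random EF1 allocations.

## 1 Introduction

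An allocation of indivisible goods is *envy-free up to one good (EF1)* if any envy of one agent towards another can be removed by disregarding a single good in the envied bundle. Such allocations are easy to find from scratch. When the goods are already in use, however, one also wants to know how much work it takes to get there.

Yuen, Igarashi, Kamiyama, and Suksompong (2024) formalized this question using *exchanges*, in which two agents swap one good each. They defined $f(n,s)$ as the worst-case number of exchanges required to reach EF1 when each of $n$ additive agents starts with $s$ goods. With $r=s\bmod n$, their results give

$$\frac{s(n-1)}2-\frac n2\;\le\; f(n,s)\;\le\;\frac{s(n-1)}2+\frac{rn}2+1. \tag{1}$$

They asked for tighter bounds when $n$ does not divide $s$.

The bounds in (1) agree to leading order when $n=o(s)$. With more agents than goods per agent, they only place $f(n,s)$ between roughly $ns/2$ and $ns$, and $ns$ exchanges suffice to reach any allocation with the same bundle sizes. An exchange can put two goods in their final places, but only if the target allocation moves goods along short cycles of agents. The issue is therefore when fairness is compatible with short cycles.

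### 1.1 Our Results

Our results concern additive utilities and equal bundle sizes, with $s\to\infty$. We show that the answer is governed by the size of $\ln n$ relative to $s$ (see Table 1).

For $t\in[0,1]$, let

$$J(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t).$$

Let $T$ be the inverse of $J$ on $[0,\ln2]$, with $T(\lambda)=1$ for $\lambda\ge\ln 2$, and define

$$F(\lambda)=\frac12+\max\left\{\frac{T(\lambda)}6,\ \frac{T(2\lambda)}8\right\}.$$

| Number of agents ($n,s\to\infty$) | $f(n,s)/(ns)$, up to $o(1)$ | Reference |
|---|---|---|
| $\ln n=o(s)$ | $1/2$ | Thm. 6.1 |
| $\ln n\sim\lambda s$, $\ 0<\lambda\le\lambda_1$ | $1/2+T(2\lambda)/8$ | Thm. 6.1 |
| $\ln n\sim\lambda s$, $\ \lambda_1<\lambda<\lambda_2$ | between $F$ and its chord over $[\lambda_1,\lambda_2]$ | Thm. 6.1 |
| $\ln n\sim\lambda s$, $\ \lambda_2\le\lambda\le\ln2$ | $1/2+T(\lambda)/6$ | Thm. 6.1 |
| $2^s\le n\le2^{O(s)}$ | $2/3$ | Cor. 7.4 |
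| $\ln n\le s^\alpha$, fixed integer $\alpha\ge1$ | at most $1-1/(2\alpha+2)$ | Thm. 7.1 |
| $\ln n=s^{\omega(1)}$ | $1$ | Thm. 3.2 |

*Table 1: Worst-case number of exchanges per good. The constants $\lambda_1\approx0.233$ and $\lambda_2\approx0.293$ are defined in Section 6. Numerically, the bounds in the third row differ by less than $0.001$.*

The conditions in the first and last rows are necessary as well as sufficient (Corollary 7.4).

In Section 3, we prove the lower bounds. The two terms in $F$ come from random orientations of a complete graph and of a complete bipartite graph.

In Section 4, we show that an $e^{-o(ns)}$ fraction of all ways to form $n$ almost full bundles can be assigned and completed to an EF1 allocation, however large $n$ is. We then split the agents into groups that can choose their bundles independently without endangering EF1.

In Section 5, we couple the choices of the groups so as to create short cycles. Sections 6 and 7 count these cycles and give the upper bounds.

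### 1.2 Additional Related Work

Bredereck et al. (2026) studied the complexity of reaching fairness by reallocating few goods, and Konev et al. (2026) bounded the cost of repairing EF1 after one value changes. Both count the goods that move, so cycle lengths play no role. Igarashi et al. (2024) and Frank and Suksompong (2026) considered exchange sequences between two given EF1 allocations. Suksompong (2020) counted EF1 allocations for two agents. We are not aware of a published improvement on the bounds of Yuen et al.

Our proofs draw on several known ideas.

- Theorem 3.1 uses random tournaments in the manner of Erdős (1963).
- Anbalagan et al. (2015) constructed digraphs of large girth in which every small set is dominated. Theorem 3.2 needs a stronger form of domination, which we obtain by a sampling argument in the spirit of Nisan and Zuckerman (1996).
- The prices in Section 4 correspond to the envy-eliminating subsidies of Halpern and Shah (2019) and Brustle et al. (2020). We find them by a fixed-point argument, as in rent division (Su, 1999).
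- The coupling in Section 5 is inspired by Marton (1986).
- Lemma 6.2 is related to the theorem of Král' et al. (2019) on decomposing graphs into edges and triangles, where complete and complete bipartite graphs are also asymptotically extremal.

## 2 Preliminaries

Let $N$ be a set of $n$ agents and $M$ a set of $m=ns$ goods. Each agent $x$ has an additive utility function $u_x:2^M\to\mathbb R_{\ge0}$. An allocation $(B_x)_{x\in N}$ is *EF1* if, for all $x,y$ with $B_y\neq\varnothing$, some $g\in B_y$ satisfies $u_x(B_x)\ge u_x(B_y\setminus\{g\})$.

Every complete allocation below gives $s$ goods to each agent. The initial allocation is $(A_x)_{x\in N}$, and we call $y$ the *owner* of the goods in $A_y$. The *flow graph* of an allocation $(B_x)$ has an arc from $x$ to the owner of $g$ for each $g\in B_x$. Its arcs can be partitioned into directed cycles, where loops count as cycles.

**Proposition 2.1** (Igarashi et al., 2024, Prop. 4.1). *The optimal number of exchanges required to reach an allocation is $m-c^*$, where $c^*$ is the maximum number of arc-disjoint cycles in its flow graph.*

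We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Entropy, mutual information, and relative entropy are denoted by $\mathbf H$, $\mathbf I$, and $\mathbf D$, with natural logarithms. We use their basic properties, including Pinsker's inequality and

$$\mathbb E_p[\chi]\le\mathbf D(p\|q)+\ln\mathbb E_q[e^\chi]. \tag{2}$$

We also use Hoeffding's inequality, with and without replacement. Finally, by the bounded differences inequality (McDiarmid, 1989), two sets $E,E'$ at Hamming distance at least $d$ in a product of at most $s$ probability spaces satisfy

$$\Pr[E]\Pr[E']\le e^{-d^2/s}. \tag{3}$$

All asymptotic estimates are uniform over the utility functions.

## 3 Lower Bounds

### 3.1 Random Orientations

When there are many agents, almost every agent sees some bundle that happens to suit her unusually well. EF1 entitles her to nearly the same utility. We choose the utilities so that high welfare is incompatible with many short cycles.

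**Theorem 3.1.** *Fix $\lambda>0$. If $s\to\infty$ and $n\ge e^{\lambda s}$, then $f(n,s)\ge(F(\lambda)-o(1))ns$.*

*Proof.* We give two constructions. In the first, let $(\delta,\varphi)=(1/6,1)$ and $N_x=N$ for all $x$. In the second, let $(\delta,\varphi)=(1/4,1/2)$, split $N$ into two sides whose sizes differ by at most one, and let $N_x$ be the side not containing $x$.

Choose a uniform sign $\xi(x,y)=-\xi(y,x)$ independently for each pair of agents. Agent $x$ values a good owned by $y$ at $0$ if $y=x$, at $1/2+\delta\xi(x,y)$ if $y\in N_x\setminus\{x\}$, and at $1/2$ otherwise.

In both constructions, the goods on a cycle of length $\ell$ give their recipients total utility at most $\ell-1$. This is immediate for $\ell\le2$ and $\ell\ge4$. For $\ell=3$, the total is at most $3\cdot\frac23$ in the first construction and $\frac12+2\cdot\frac34$ in the second. By Proposition 2.1, the number of exchanges needed to reach an allocation is at least its social welfare.

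Fix $0<t<T(\lambda/\varphi)$, and let $v=s/2+\delta t(\varphi s-1)$. Call a set of $s$ goods *suitable* for $x$ if $x$ owns none of them and at least $\varphi s-1$ of them have owners in $N_x$. Given such a set, choose $r\le\lceil\varphi s\rceil$ owners in $N_x$ who together own at least $\varphi s-1$ of its goods.

By Stirling's formula, exactly $\lceil(1+t)r/2\rceil$ of these owners $y$ have $\xi(x,y)=1$ with probability at least $e^{-\varphi sJ(t)-o(s)}$. Among the $r$ cyclic shifts of any such sign pattern, at least one has average sign at least $t$, where owners are weighted by their numbers of goods in the set. The remaining signs contribute a nonnegative amount with probability at least $1/2$. Since $\varphi J(t)<\lambda$, the set is worth at least $v$ to $x$ with probability at least $n^{-1+2\gamma}$, for a constant $\gamma>0$.

Consider a family of $\lfloor n/(2s^3)\rfloor$ sets of $s$ goods with pairwise disjoint sets of owners. Say that $x$ *fails* if every member is suitable for her but worth less than $v$. Failures are independent, and each has probability at most $e^{-n^\gamma}$. Hence at least $n/s$ agents fail with probability at most $2^ne^{-n^{1+\gamma}/s}$. There are at most $m^n$ families, so we can fix the signs so that fewer than $n/s$ agents fail for every family.

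Now take an EF1 allocation and one of the at most two possible sets $N_x$. On average, a bundle contains at least $\varphi s-1/2$ goods with owners in $N_x$, so at least $n/(2s)$ bundles contain at least $\varphi s-1$ such goods. A bundle shares an owner with at most $s^2$ bundles, including itself. We can thus greedily select a family as above, and its goods have $o(n)$ owners.

It follows that all but $o(n)$ agents value some bundle at $v$ or more, and hence their own at $v-1$ or more. The welfare is at least $(1/2+\delta\varphi t-o(1))m$. Letting $t$ approach $T(\lambda/\varphi)$ completes the proof. ∎

### 3.2 Excluding All Short Cycles

With still more agents, we can force almost all goods onto long cycles.

**Theorem 3.2.** *For every integer $L\ge1$, there is a constant $C_L$ such that if $s\to\infty$ and $\ln n\ge s^{C_L}$, then $f(n,s)\ge\left(1-\frac1{L+1}-o(1)\right)ns$. This holds even for binary utilities.*

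*Proof.* Let $r_L=1$, let $r_j=s^{L+2}r_{j+1}^2$ for $0\le j<L$, and let $q=s^{L+1}r_0$. A *$j$-word* is a string of length $s^j$ over $\{1,\dots,q\}$. We view a $(j+1)$-word as $s$ consecutive blocks, each of which is a $j$-word. A *type* is a tuple $x=(x^0,\dots,x^L)$, where $x^j$ is a list of $r_j$ $j$-words.

The set $V$ of types satisfies $\ln|V|\le s^{O_L(1)}$. Choose $C_L$ so that $n\ge s^2|V|$, and distribute the types among the agents as evenly as possible.

Call a type $x$ *bad* if, for some $1\le j\le L$, the first word of $x^j$ contains a symbol occurring in $x^0$. The fraction of bad types is at most $Ls^Lr_0/q=L/s$. Write $x\to y$ if $x$ is not bad and, for all $j<L$, every word in $x^{j+1}$ has a block belonging to $y^j$. An agent of type $x$ values a good at $1$ if its owner's type $y$ satisfies $x\to y$, and at $0$ otherwise.

By induction, if there is a walk of length $j\le L$ from $x$ to $y$, then every word in $x^j$ contains a symbol from $y^0$. Thus the relation has no closed walk of length between $1$ and $L$.

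Fix any allocation. We claim that all but $o(n)$ agents value some bundle at $s$. Choose a uniformly random bundle, order it randomly, and let $y_1,\dots,y_s$ be the types of its goods' owners. Each $y_i$ is within total variation distance $s^{-2}$ of uniform. After changing the tuple with probability at most $1/s$, we may assume that each $y_i$ is exactly uniform. The $y_i$ may be dependent.

Generate a type $x$ as follows. For $j=L-1,\dots,0$, in this order, fill the $i$th block of each word of $x^{j+1}$ with the word at a fresh uniformly random position of $y_i^j$. Choose $x^0$ uniformly and independently. Unless $x$ is bad, $x\to y_i$ for all $i$.

Each sampled block is marginally uniform. When we sample from $y_i^j$, the tuple $Z$ of earlier samples has entropy at most $Lr_{j+1}s^L\ln q$. The words in $y_i^j$ are independent, so the mutual information between the new sample and $Z$ is at most

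$$\frac1{r_j}\sum_{p=1}^{r_j}\mathbf I(y_i^j[p];Z)\le\frac{\mathbf H(Z)}{r_j}.$$

There are $sr_{j+1}$ samples at this level. By the chain rule, the relative entropy of $x$ with respect to the uniform distribution is at most $L^2(\ln q)/s=o(1)$. Pinsker's inequality now gives the claim.

In an EF1 allocation, therefore, all but $o(m)$ goods are valued by their recipients. A cycle consisting of such goods has length at least $L+1$. Hence $c^*\le m/(L+1)+o(m)$ in Proposition 2.1. ∎

## 4 A Large Product Family of EF1 Allocations

We turn to upper bounds. If $n<\sqrt s$, then (1) gives $f(n,s)\le(1/2+o(1))ns$, which is at least as strong as the bounds we shall prove. We therefore assume from now on that $n\ge\sqrt s$.

First, let each agent in turn pick her favorite remaining good, and let $M'$ be the set of the other $n(s-1)$ goods. Scale each utility function so that the agent's pick is worth $1$, unless it is worth $0$. Every good in $M'$ then has utility in $[0,1]$ for every agent.

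Let $d=\lceil s^{0.9}\rceil$ and $K=s-2d$. A *collection* is an unordered family of disjoint $K$-subsets of $M'$, which we call its bundles. An assignment of one bundle to each of some set of agents is *orderly* if no envy among them exceeds $1$ and they can be ordered so that nobody envies a later agent. The next lemma uses the picking-order idea of Biswas and Barman (2018).

**Lemma 4.1.** *Every orderly assignment to $N$ extends to an EF1 allocation with $s$ goods per agent.*

*Proof.* Distribute the rest of $M'$ by round-robin in the reverse order. On these goods, nobody envies an agent who picks after her, and no envy exceeds $1$. Thus each ordered pair of agents has positive envy in at most one of the two parts, and the total envy on $M'$ is at most $1$. If agent $x$ disregards the initial pick of $y$, her own initial pick compensates for this envy. If her pick is worth $0$ to her, then so is all of $M'$. ∎

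Call an assignment $(B_x)$ *levelled* if there are bundle prices $\pi$, all in an interval of length $1$, such that

$$u_x(B_x)-\pi(B_x)\ge u_x(B_y)-\pi(B_y)\qquad\text{for all }x,y.$$

Sorting by decreasing price shows that a levelled assignment is orderly. We now show that levelled assignments are abundant. We form random pools that are slightly larger than bundles, and use a fixed point to select bundles of nearly equal price inside them.

**Lemma 4.2.** *A uniformly random collection of $n$ bundles admits a levelled assignment to $N$ with probability at least $\exp(-O(ns^{0.9}\ln s))$.*

*Proof.* For $\tau\in[0,K+1]^N$, let

$$\Phi_\tau(B)=\max_{x\in N}\,(u_x(B)-\tau_x).$$

Replacing one good changes $\Phi_\tau$ by at most $1$. A *pool* is a tuple of $K+d$ goods from $M'$. Let $\mathrm{lo}_\tau$ and $\mathrm{hi}_\tau$ be the minimum and maximum of $\Phi_\tau$ over all choices of $K$ coordinates of the pool, counting repeated goods with multiplicity.

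For now, let the coordinates be independent and uniform. Put $\beta=e^{-d^2/(2s)}$ and

$$\rho(\tau)=\max\{v:\Pr[\mathrm{lo}_\tau\ge v]\ge\beta\}.$$

The functions $\mathrm{lo}_\tau$, $\mathrm{hi}_\tau$, and $\rho(\tau)$ are $1$-Lipschitz in $\tau$ for the maximum norm. A pool with $\mathrm{lo}_\tau\ge\rho(\tau)$ and a pool with $\mathrm{hi}_\tau<\rho(\tau)$ cannot agree in $K$ coordinates. By (3), the second event has probability at most $\beta$. Call a pool *bad for $\tau$* if $\mathrm{lo}_\tau>\rho(\tau)$ or $\mathrm{hi}_\tau<\rho(\tau)$. This has probability at most $2\beta$.

Let $j=\lceil ns^{-0.3}\rceil\le2ns^{-0.3}$. For large $s$, we have $(n+j)(K+d)\le|M'|$, so we can draw $n+j$ pools without replacement. The joint distribution of any $j$ of them has density at most $(1-j/n)^{-js}\le e^{4js^{0.7}}$ relative to independent sampling. Hence the probability that some half-integral $\tau$ has $j$ bad pools is at most

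$$(2K+3)^n\,2^{2n}\,(2\beta)^j\,e^{4js^{0.7}}=e^{-\Omega(n\sqrt s)}.$$

Suppose that this does not happen. Every $\tau$ is within $1/4$ of a half-integral point, so at least $n$ pools satisfy $\mathrm{lo}_\tau\le\rho(\tau)+1/2$ and $\mathrm{hi}_\tau\ge\rho(\tau)-1/2$. By replacing one good at a time, we find in each of them a bundle $B$ with

$$|\Phi_\tau(B)-\rho(\tau)|\le1/2. \tag{4}$$

Join agent $x$ to a pool *at $\tau$* if the pool contains a bundle satisfying (4) and $u_x(B)-\tau_x=\Phi_\tau(B)$. Let $\mathcal Z(\tau)$ be the set of nonnegative agent-by-pool matrices supported on these edges, with column sums at most $1$ and total sum $n$. This set is nonempty, compact, and convex. Each edge is present on a closed set of vectors $\tau$, so $\mathcal Z$ has a closed graph.

By Kakutani's theorem, there are $\tau$ and $Z\in\mathcal Z(\tau)$ such that $\tau$ maximizes $\sum_x\tau_x(Z_x-1)$ over the cube, where $Z_x$ is the sum of row $x$. If the row sums are not all $1$, then $Z_x>1>Z_y$ for some $x,y$. This forces $\tau_x=K+1$ and $\tau_y=0$. But then $x$ never attains the maximum in $\Phi_\tau$, contradicting $Z_x>1$.

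By Hall's theorem, the agents can therefore be matched to distinct pools. The corresponding bundles form a levelled assignment with prices $\Phi_\tau$.

There are at most $2^{2n}\binom{K+d}{d}^n=\exp(O(ns^{0.9}\ln s))$ ways to select $n$ pools and $K$ coordinates in each. Every fixed selection yields a uniformly random collection, and some selection succeeds with probability $1-o(1)$. The lemma follows by a union bound. ∎

To make the choices of different groups independent, we adapt the folklore median protocol for comparing two independent numbers.

**Lemma 4.3.** *Let $X_1,\dots,X_k$ be independent random variables with finite ranges. Let $E$ be the intersection of $D$ events of the form $\phi(X_a)\ge\chi(X_b)$, where $a\ne b$ and $\phi,\chi$ are real-valued. Then $E$ contains a product set of probability at least $(4^{-D}\Pr[E])^4$.*

*Proof.* We claim that a single event $\{\phi\ge\chi\}$ can be partitioned into product sets $R$ with $\sum_R\Pr[R]^{3/4}\le4$. We use induction on the number of values taken by $\phi$ and $\chi$.

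Choose among these values a median $v$ of the average of the two distributions. The event consists of the product set $\{\phi\ge v\ge\chi\}$ and its parts inside $\{\phi,\chi>v\}$ and $\{\phi,\chi<v\}$. The last two sets are product sets of probability at most $1/4$, on which fewer values occur. Induction gives the bound $1+2\cdot4^{-3/4}\cdot4\le4$.

Conditioning on a product set preserves independence. Applying the claim successively, we partition $E$ with $\sum_R\Pr[R]^{3/4}\le4^D$. Hence $\Pr[E]\le4^D\max_R\Pr[R]^{1/4}$. ∎

The *canonical assignment* of a collection to an equally large set of agents is the assignment of maximum welfare. We break ties by maximizing the sum of fixed generic weights on agent–bundle pairs. Note that every restriction of a canonical assignment is canonical.

**Theorem 4.4.** *Fix $k\ge2$, and let $s\to\infty$ with $n\ge\sqrt s$. There are partitions $N=G_1\cup\dots\cup G_k$ and $M'=M_1\cup\dots\cup M_k$, with $n_a:=|G_a|\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ and $|M_a|=(s-1)n_a$, and families $\mathcal X_a$ of collections of $n_a$ bundles in $M_a$, such that:*

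1. *$\mathcal X_a$ contains an $e^{-o(m)}$ fraction of all such collections;*
2. *uniformly over $Y\subseteq N$, a fraction $|Y|/n+o(1)$ of the goods in $M_a$ have owners in $Y$;*
3. *for any choices $X_a\in\mathcal X_a$, the canonical assignments of $X_a$ to $G_a$ together extend to an EF1 allocation.*

*Proof.* Fix the sizes $n_a$, choose $(M_a)$ uniformly, and choose a uniform collection $X_a$ in each $M_a$ independently. The union of the $X_a$ is a uniform collection of $n$ bundles. Given the union, its split into $(X_a)$ is uniform among at most $k^n$ possibilities.

If the union has a levelled assignment, then its canonical assignment is levelled with the same prices. Indeed, an assignment that does not give every agent a best bundle at these prices has smaller welfare. With conditional probability at least $k^{-n}$, the split follows the decreasing order of prices.

There are at most $k^n$ choices of $(G_a)$. By Lemma 4.2, for one of them, the canonical assignments of $X_a$ to $G_a$ satisfy both of the following conditions with probability at least $\exp(-O(ns^{0.9}\ln s))$:

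- each of the $k$ assignments is orderly;
- $u_x(B_x)+\mathbf 1[b<a]\ge\max_{B\in X_b}u_x(B)$ for all $a\ne b$ and $x\in G_a$.

By Hoeffding's inequality and a union bound over $Y$, property 2 holds with error $s^{-0.01}$, except with probability $\exp(-\Omega(ns^{0.98}))$. We can thus fix $(M_a)$ so that property 2 holds and the two conditions have conditional probability $e^{-o(m)}$.

The conditions consist of $O(nk)$ comparisons as in Lemma 4.3, where for the first condition we compare an indicator with the constant $1$. That lemma gives a product set $\mathcal X_1\times\dots\times\mathcal X_k$ satisfying property 1. On this set, concatenating the orders of the groups shows that the combined assignment is orderly. Lemma 4.1 gives property 3. ∎

## 5 Coupling the Groups

Fix $k$ and the objects from Theorem 4.4. Any coupling of the groups' choices leads to an EF1 allocation. We construct one in which many goods are revealed simultaneously along cycles.

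For a single group $G_a$, draw $X_a$ uniformly from $\mathcal X_a$ and assign it canonically. Reveal each assigned good, together with its recipient, at an independent exponential time of mean $1$. The *state* records the set of revealed goods of each agent.

Let $h_x$ be the number of hidden goods of $x$. Let $p_x$ be the conditional distribution of a uniformly random one of them, given the state of her group. Terms involving $p_x$ are zero when $h_x=0$. The state is a Markov chain in which $g$ is revealed for $x$ at rate $h_xp_x(g)$. Given the states of all groups, define

$$Q(x,y)=h_x\,p_x(A_y).$$

A directed cycle on $N$ is *rainbow* if it has at least two vertices and they lie in pairwise different groups. For a nonnegative matrix $Q$, let $\operatorname{val}(Q)$ be the maximum total weight of a fractional packing of rainbow cycles in which arc $(x,y)$ has capacity $Q(x,y)$.

We observe the chains at time $\ln(1/z)$, when each assigned good is hidden with probability $z$, and put $P=Q/(zK)$. Unless $z$ is said to be fixed, it is uniform on $(0,1)$ and independent of the chains.

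**Lemma 5.1.** *There is a coupling of the $k$ chains for which some EF1 allocation can be reached with at most $m-K\,\mathbb E[\operatorname{val}(P)]$ exchanges.*

*Proof.* In each joint state, choose an optimal packing for $Q$. Let each cycle fire at a rate equal to its weight, and let each arc fire alone at a rate equal to its unused capacity. When an arc $(x,y)$ fires, alone or in a cycle, reveal for $x$ a good drawn from $p_x$ conditioned on $A_y$.

A firing reveals at most one good in each group. The total rate at which $g$ is revealed for $x$ is $h_xp_x(g)$, regardless of the other groups. Thus each group follows its own chain, and the outcome extends to an EF1 allocation. The fired cycles use distinct goods, and their expected number is

$$\int_0^\infty\mathbb E[\operatorname{val}(Q)]\,dt=\int_0^1\mathbb E[\operatorname{val}(Q)]\,\frac{dz}z=K\,\mathbb E[\operatorname{val}(P)].$$

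Proposition 2.1 completes the proof. ∎

We next show that $P$ looks uniform on large sets, and bound its deviation from uniformity in relative entropy. Let $\mu_a$ be the uniform distribution on the unrevealed goods of $M_a$, including the unassigned ones. For $x\in G_a$, let $P^\circ(x,y)=h_x\mu_a(A_y)/(zK)$. Writing $P(S,Y)$ for the sum of the entries in $S\times Y$, define

$$\eta=\frac1n\max_{S,Y\subseteq N}\left|P(S,Y)-\frac{|S||Y|}n\right|+\frac1n\sum_{x,y}\left|P^\circ(x,y)-\frac1n\right|,$$

$$\mathcal I=\frac1n\sum_a\sum_{x\in G_a}\frac{h_x}{zK}\,\mathbf D(p_x\|\mu_a).$$

**Lemma 5.2.** *Under any coupling:*

*(a) $\mathbb E[\eta]=o(1)$, both for fixed $z\in(0,1)$ and for uniform $z$;*

*(b) $\mathbb E[\mathcal I]\le(\ln n)/K+o(1)$ for uniform $z$.*

*Proof.* (a) Fix $z$, $a$, and $\varepsilon>0$. Suppose first that $X_a$ is uniform over all collections in $M_a$ and listed in random order. For $i$ specified bundles and a set $Y$, count their hidden goods with owners in $Y$. By Hoeffding's inequality and property 2, this count differs from $zKi|Y|/n$ by more than $\varepsilon m$ with probability $e^{-\Omega(m)}$.

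There are at most $4^n=e^{o(m)}$ choices of the bundles and $Y$, and restricting to $\mathcal X_a$ multiplies probabilities by at most $e^{o(m)}$. Hence the largest deviation has expectation $o(m)$, however the bundles are assigned. For $S\subseteq G_a$, the quantity $zKP(S,Y)$ is a conditional expectation of such a count. Jensen's inequality bounds the first term of $\eta$.

The same estimate holds with assigned goods in place of hidden goods and $1$ in place of $z$. Together with property 2, these estimates show that $\sum_y|\mu_a(A_y)-1/n|\to0$ in probability, since $\Omega(m)$ goods of $M_a$ are unrevealed with high probability. Also, $h_x$ is binomial, so $\mathbb E|h_x/(zK)-1|=o(1)$. This bounds the second term. Since $\mathbb E[\eta]\le4$ for every $z$, dominated convergence covers uniform $z$.

(b) Compare the chain of $G_a$ with the chain that reveals a uniformly random assignment of disjoint $K$-subsets of $M_a$. The latter has rates $h_x\mu_a(g)$. The likelihood ratio of a complete revealing sequence is therefore the product of its factors $p_x(g)/\mu_a(g)$. It also equals the number of all assignments divided by $|\mathcal X_a|$, which is $n_a!\,e^{o(m)}$. Taking logarithms and expectations gives

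$$\int_0^\infty\mathbb E\Big[\sum_{x\in G_a}h_x\mathbf D(p_x\|\mu_a)\Big]dt\le n_a\ln n+o(m).$$

Sum over $a$, substitute $z=e^{-t}$, and divide by $nK$. ∎

## 6 Exponentially Many Agents

Let $c_0\approx1.107$ be the unique root of $4c^3-4c-1$ greater than $1$, and put

$$\theta_0=12\operatorname{arcosh}c_0,\qquad\lambda_1=\tfrac12J(\tanh(\theta_0/4)),\qquad\lambda_2=J(\tanh(\theta_0/6)).$$

Let $\widehat F$ be the function that equals $F$ outside $(\lambda_1,\lambda_2)$ and is affine on $[\lambda_1,\lambda_2]$.

**Theorem 6.1.** *Let $n,s\to\infty$ with $(\ln n)/s\to\lambda\in[0,\infty)$. Then*

$$F(\lambda)-o(1)\le\frac{f(n,s)}{ns}\le\widehat F(\lambda)+o(1).$$

*Moreover, the ratio tends to $1/2+T(2\lambda)/8$ if $\lambda\le\lambda_1$, and to $1/2+T(\lambda)/6$ if $\lambda\ge\lambda_2$.*

We first prove two lemmas. For $\theta>0$, define

$$\psi(\omega)=\begin{cases}\theta^{-1}\ln\cosh(\theta\omega/2)&\text{if }\omega\ge0,\\ \omega/2&\text{if }\omega<0,\end{cases}\qquad\quad\Psi(\theta)=\max\left\{\psi(1/3),\ \tfrac12\psi(1/2)\right\}.$$

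Note that $0\le\Psi(\theta)\le1/6$. The first lemma explains why the two constructions of Theorem 3.1 are the relevant ones.

**Lemma 6.2.** *Consider a graph on $t$ vertices in which at most $\zeta t^2$ ordered pairs, including diagonal pairs, are nonadjacent. Suppose that its edges have real weights $\omega_{ij}\le1/2$ whose sum on every triangle is at most $1$. Then $\sum\psi(\omega_{ij})\le(\Psi(\theta)+\zeta)t^2$, where the sum is over ordered adjacent pairs.*

*Proof.* Let $e_{ij}=\omega_{ij}-1/3\le1/6$. Call an edge *positive* if $e_{ij}>0$, and let $d_i$ be the number of positive edges at $i$. Give each walk $(i,j,l)$ along two positive edges the weight $1/\min\{d_i,d_l\}$. Let $\Sigma$ be the weighted sum of $e_{ij}+e_{jl}$ over these walks.

The walks with given endpoints $(i,l)$ have total weight at most $1$. Moreover, $e_{ij}+e_{jl}$ is at most $(e_{il})_-$ if $il$ is an edge, and at most $1/3$ otherwise. Thus $\Sigma\le\sum(e_{ij})_-+\zeta t^2/3$. On the other hand, since $d_i/d_j+d_j/d_i\ge2$,

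$$\Sigma\ge2\sum_{(i,j)\text{ positive}}e_{ij}\frac{d_j}{d_i}\ge2\sum(e_{ij})_+.$$

Finally, we have

$$\psi(\omega_{ij})\le\Psi(\theta)\big(1+6(e_{ij})_+-3(e_{ij})_-\big).$$

For $\omega_{ij}\ge0$, this follows from convexity on $[0,1/3]$ and $[1/3,1/2]$. For $\omega_{ij}<0$, it follows from $\Psi(\theta)\le1/6$. Summing gives the bound $\Psi(\theta)(1+\zeta)t^2$, as required. ∎

**Lemma 6.3.** *For all $\theta,\varepsilon>0$, there are $k$ and $C$ such that, for large $n$, every joint state and every $z$ satisfy*

$$\frac{\operatorname{val}(P)}n\ge\frac12-\Psi(\theta)-\frac{\mathcal I}\theta-\varepsilon(1+\mathcal I)-C\eta.$$

*Proof.* For a function $\chi$ on $N^2$, write $\langle\chi\rangle=n^{-2}\sum\chi$ and $\langle\chi\rangle_P=n^{-1}\sum P\chi$. The log-sum inequality gives $\sum P\ln(P/P^\circ)\le n\mathcal I$, and $P$ and $P^\circ$ have the same total. Summing the inequality $P\chi\le P\ln(P/P^\circ)-P+P^\circ e^\chi$, we obtain

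$$\langle\chi\rangle_P\le\mathcal I+\langle e^\chi-1\rangle+e^{\|\chi\|_\infty}\eta. \tag{5}$$

Let $k$ be large. Below, constants in $O(\eta)$ may depend on $k$ and $\theta$, while other implicit constants are absolute.

By linear programming duality and rounding up, there is a function $c:N^2\to\{0,1/k,\dots,1\}$ whose sum on every rainbow cycle is at least $1$ and for which

$$\operatorname{val}(P)/n\ge\langle c\rangle_P-(1+\eta)/k. \tag{6}$$

Regard the values of $c$ as colors. We apply the multicolor, directed form of Szemerédi's regularity lemma (see Komlós and Simonovits, 1996; Alon and Shapira, 2004), with a parameter $\varepsilon'\le1/k$ that is sufficiently small in terms of $k$. After setting aside at most $\varepsilon'n$ agents, it gives equal parts $V_1,\dots,V_t$, each inside one group, with $t$ bounded in terms of $k$. All but $\varepsilon't^2$ ordered pairs of distinct parts are $\varepsilon'$-regular in every color.

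Call a pair of parts *usable* if they lie in different groups and are regular in both directions. For such a pair, let $a_{ij}$ be the smallest color of density at least $k^{-2}$ in $V_i\times V_j$, and put $\omega_{ij}=1-a_{ij}-a_{ji}$.

Consider a cycle of $\ell\in\{3,4\}$ usable pairs through $\ell$ different groups. By the counting lemma, it contains a rainbow cycle with the colors $a_{ij}$, so these colors sum to at least $1$. The same holds in the opposite direction. Hence the weights $\omega_{ij}$ on the cycle sum to at most $\ell-2$.

In particular, every closed walk of length $4$ along usable pairs of weight greater than $1/2$ repeats a group. There are $O(t^4/k)$ such walks, whereas a graph with $pt^2$ ordered adjacent pairs has at least $p^4t^4$ closed walks of length $4$. So these pairs have density $O(k^{-1/4})$. Call the remaining usable pairs *good*. They satisfy the hypotheses of Lemma 6.2 with $\zeta=O(k^{-1/4})$.

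Let $\mathcal E$ consist of all $(x,y)$ outside the good blocks $V_i\times V_j$, together with those inside for which $c(x,y)<a_{ij}$ or $c(y,x)<a_{ji}$. This set is symmetric and has density $O(k^{-1/4})$. On a good block, define

$$b=a_{ij}+(\omega_{ij})_+/2,\qquad\gamma=\ln\cosh\big(\theta(\omega_{ij})_+/2\big),$$

and let $b=\gamma=0$ elsewhere.

For $(x,y)\notin\mathcal E$, the numbers $c(x,y)-a_{ij}$ and $c(y,x)-a_{ji}$ are nonnegative. They sum to at least $(\omega_{ij})_+$, by the constraint for cycles of length $2$. Thus there is an antisymmetric function $\xi$, vanishing on $\mathcal E$ and satisfying $|\xi|\le(\omega_{ij})_+/2$ on good blocks, such that

$$c\ge b-\xi-\mathbf 1_{\mathcal E}.$$

Antisymmetry gives $\langle e^{\theta\xi-\gamma}\rangle=\langle e^{-\gamma}\cosh(\theta\xi)\rangle\le1$. Applying (5) to $\theta\xi-\gamma$ and to $\frac{\ln k}8\mathbf 1_{\mathcal E}$, we get

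$$\langle c\rangle_P\ge\langle b-\gamma/\theta\rangle_P-\frac{\mathcal I}\theta-\frac{8(1+\mathcal I)}{\ln k}-O(\eta).$$

The function $b-\gamma/\theta$ is constant on blocks, so replacing its $P$-average by its uniform average costs $O(\eta)$. Its mean over the two directions of a good pair is $1/2-\psi(\omega_{ij})$. By Lemma 6.2, its uniform average is at least $1/2-\Psi(\theta)-O(k^{-1/4})$. Together with (6), this proves the lemma for large enough $k$. ∎

*Proof of Theorem 6.1.* The lower bound follows from Theorem 3.1 and the continuity of $F$ if $\lambda>0$, and from (1) if $\lambda=0$.

Since $K/s\to1$, Lemmas 5.1, 5.2, and 6.3 give, for every $\theta>0$,

$$\limsup\frac{f(n,s)}{ns}\le\frac12+\frac{\lambda+\max\{\ln\cosh(\theta/6),\ \frac12\ln\cosh(\theta/4)\}}\theta. \tag{7}$$

With $c=\cosh(\theta/12)$, we have $\cosh^2(\theta/6)-\cosh(\theta/4)=(c-1)(4c^3-4c-1)$. So the first term attains the maximum for $\theta\ge\theta_0$, and the second for $\theta\le\theta_0$. We now use the identity $J(\tanh v)=v\tanh v-\ln\cosh v$.

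- If $0<\lambda\le\lambda_1$, then $\theta=4\operatorname{artanh}T(2\lambda)\le\theta_0$ gives $1/2+T(2\lambda)/8$. If $\lambda=0$, let $\theta\to0$.
- If $\lambda_2\le\lambda<\ln2$, then $\theta=6\operatorname{artanh}T(\lambda)\ge\theta_0$ gives $1/2+T(\lambda)/6$. If $\lambda\ge\ln2$, let $\theta\to\infty$.

These values are at most $F(\lambda)$, so they match the lower bound. For $\theta=\theta_0$, the right-hand side of (7) is affine in $\lambda$ and agrees with $F$ at $\lambda_1$ and $\lambda_2$. This covers the remaining interval. ∎

## 7 Superexponentially Many Agents

When $\ln n$ is much larger than $s$, the rows of $P$ can be very sparse, and Lemma 6.3 is no longer useful. Nevertheless, a constant fraction of the exchanges can still be saved.

**Theorem 7.1.** *Fix an integer $\alpha\ge1$. If $s\to\infty$ and $\ln n\le s^\alpha$, then $f(n,s)\le\left(1-\frac1{2\alpha+2}+o(1)\right)ns$.*

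The idea is that each step of a random walk along $P$ divides the logarithm of its density by about $s$. The walk therefore mixes in $\alpha+1$ steps, and two such walks can be joined into a cycle.

Fix $k$ and $z\in(0,1)$, and let $\kappa=\lfloor zK/2\rfloor$. Let $G_a^+=\{x\in G_a:h_x\ge\kappa\}$, so that $\mathbb E|G_a\setminus G_a^+|=o(n)$. For $x\in G_a^+$, let $q_x$ be the conditional distribution, given the state, of the tuple of her last $\kappa$ goods to be revealed. Each coordinate has distribution $p_x$. Let $\bar q_a$ be the average of $q_x$ over $G_a^+$, and let $U$ be uniform on $M^\kappa$.

Knowing the recipient of a bundle can reveal much about its hidden goods. The next lemma shows that this information is mostly lost when we average over recipients.

**Lemma 7.2.** *For every $\varepsilon>0$, there is $C$ such that, for large $s$, we have $\mathbf D(\bar q_a\|U)\le Cs$ with probability at least $1-\varepsilon$.*

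*Proof.* For a random tuple $V$ of $v$ goods, define its *deficiency* by $\Delta(V\mid W)=v\ln m-\mathbf H(V\mid W)$. Deficiency is nonnegative, obeys the chain rule, increases under conditioning, and is superadditive in $V$.

Put $r=n_a$. List the agents of $G_a$ in uniformly random order as $x_1,\dots,x_r$. Let $C_j$ be the bundle of $x_j$ in its order of revelation. The pairs $\Theta_j=(x_j,C_j)$ are exchangeable. There are at least $(|M_a|/e)^{rK}$ sequences of $rK$ distinct goods in $M_a$, so property 1 of Theorem 4.4 gives $\Delta(C_1,\dots,C_r)=O(m)$.

Restrictions of canonical assignments are canonical. For any index set $I$, the tuple $x_I$ is therefore determined by $C_I$ and the *set* $\{x_i:i\in I\}$. Hence $\mathbf H(x_I\mid C_I)\le r$, and so $\Delta(C_{I^c}\mid\Theta_I)=O(m)$. For $j\notin I$, exchangeability yields

$$\mathbf H(x_j\mid C_j,\Theta_I)\le\frac r{|I|+1},\qquad\text{and}\qquad\Delta(C_j\mid\Theta_I)=O(s)\ \text{ if }|I|\le0.8r. \tag{8}$$

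Let $\nu=\lfloor r/2\rfloor$ and $W=(\Theta_j)_{j>\nu}$. Write $C_j=(E_j,H_j)$, where $H_j$ consists of the last $\kappa$ goods. Let $S$ consist of $W$ and the unordered set $\{(x_j,E_j):j\le\nu\}$. Put $h^*=\mathbf H(x_1\mid E_1,W)$. We shall prove that

$$\Delta(H_1\mid S,x_1)\le h^*+O(s)\qquad\text{and}\qquad\mathbf I(x_1;H_1\mid S)\ge h^*-O(s). \tag{9}$$

Subtracting the second inequality from the first gives $\Delta(H_1\mid S)=O(s)$.

The first inequality follows from

$$\begin{aligned}\nu\,\Delta(H_1\mid S,x_1)&\le\Delta(H_{\le\nu}\mid W,E_{\le\nu},x_{\le\nu})\\&\le\Delta(C_{\le\nu}\mid W)+\mathbf H(x_{\le\nu}\mid W,E_{\le\nu})\le O(m)+\nu h^*.\end{aligned}$$

For the second, we use a contrastive bound on mutual information (cf. van den Oord et al., 2018). Given $W$, let $p(x\mid E,H)$ be the conditional distribution of $x_1$ given $C_1=(E,H)$, taken to be uniform where undefined. Let

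$$\tilde p(x\mid E)=\frac1r+\mathbb E_{H\sim U}[p(x\mid E,H)],\qquad\phi_j(H)=\frac{p(x_j\mid E_j,H)}{\tilde p(x_j\mid E_j)}.$$

Then $\phi_j\le r$ and $\mathbb E_U[\phi_j]\le1$. Since $\tilde p(\cdot\mid E)/2$ is a probability distribution, (8) gives $\mathbb E[\ln\phi_1(H_1)]\ge h^*-\ln2-2$.

Given $S$, the agent $x_1$ is uniform among $\nu$ candidates. Bound $\mathbf H(x_1\mid S,H_1)$ by the cross-entropy of the guess that selects $x_j$ with probability proportional to $\phi_j(H_1)$. This gives

$$\mathbf I(x_1;H_1\mid S)\ge\mathbb E[\ln\phi_1(H_1)]-\mathbb E\Big[\ln\frac1\nu\sum_{j\le\nu}\phi_j(H_1)\Big].$$

Split $\{2,\dots,\nu\}$ into sets $I_1,I_2$ of size at most $r/4$, and let $\chi_i=\nu^{-1}\sum_{j\in I_i}\phi_j$. The average inside the last logarithm is at most $3(1+\chi_1(H_1))(1+\chi_2(H_1))$. The function $\chi_i$ has $U$-mean at most $1$. It is determined by $W$ and $\Theta_{I_i}$, which comprise at most $0.8r$ pairs. By (2) and (8), $\mathbb E[\ln(1+\chi_i(H_1))]=O(s)$. This proves (9).

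It remains to relate $S$ to the state. The counts $(h_x)$ are exchangeable and independent of the ordered bundles. Condition on the event $|G_a^+|\ge\nu$, which has probability $1-o(1)$. Choose the order of the agents uniformly subject to $x_1,\dots,x_\nu\in G_a^+$. By symmetry, this order is still uniform and independent of the ordered bundles, so the calculation above applies.

Given $S$, the counts are independent of $H_1$. Together with $S$, they determine the state. Given the state, $H_1$ has distribution $\bar q_a$. Thus the conditional expectation of $\mathbf D(\bar q_a\|U)$ is at most $\Delta(H_1\mid S)=O(s)$, and Markov's inequality finishes the proof. ∎

Call a nonnegative matrix *substochastic* if all its row and column sums are at most $1$.

**Lemma 7.3.** *For all $\varepsilon,C>0$, there is $C'$ such that the following holds for large $s$. Suppose that $\mathbf D(\bar q_a\|U)\le Cs$. Let $P'\le kP$ be a substochastic matrix on $G_a\times G_b$ whose rows outside $G_a^+$ vanish. Let $Z$ be a substochastic matrix with at most $n$ rows, columns indexed by $G_a$, and entries at most $e^\sigma/n$, where $\sigma\ge0$. Put $\sigma'=C'(1+\sigma/s)$. Then the entries of $ZP'$ exceeding $e^{\sigma'}/n$ have sum at most $2\varepsilon kn/z$.*

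*Proof.* Let $Y_w$ be the set of columns in which row $w$ of $ZP'$ exceeds $e^{\sigma'}/n$. Then $|Y_w|\le e^{-\sigma'}n$. Let $\mathcal H_w\subseteq M^\kappa$ consist of the tuples in which at least $\varepsilon\kappa$ goods have owners in $Y_w$, so that $U(\mathcal H_w)\le2^\kappa e^{-\sigma'\varepsilon\kappa}$.

For $x\in G_a^+$, we have $P'(x,Y_w)\le(k/z)(\varepsilon+q_x(\mathcal H_w))$. Moreover, for every $x$ and $H$,

$$\sum_wZ(w,x)\mathbf 1[H\in\mathcal H_w]\le\chi(H):=\min\left\{1,\ \frac{e^\sigma}n\,|\{w:H\in\mathcal H_w\}|\right\}.$$

The sum in question is therefore at most $(kn/z)(\varepsilon+\mathbb E_{\bar q_a}[\chi])$.

Now $\mathbb E_U[\chi]\le e^{-v}$, where $v=\sigma'\varepsilon\kappa-\sigma-\kappa\ln2$. Since $\kappa\ge zs/3$, a large enough $C'$ ensures that $v\ge(C+1)s/\varepsilon$. As $e^{v\chi}\le1+e^v\chi$, inequality (2) gives $\mathbb E_{\bar q_a}[\chi]\le(Cs+\ln2)/v\le\varepsilon$. ∎

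*Proof of Theorem 7.1.* Let $\ell=2\alpha+2$, and fix $k\ge\ell$ and $z$. In this proof, error terms $o(n)$ are meant in probability. Consider a cyclic sequence of $\ell$ distinct groups, say $G_1,\dots,G_\ell$.

Obtain $P_a$ from the restriction of $kP$ to $G_a\times G_{a+1}$ by scaling down the rows and then the columns whose sums exceed $1$, and setting the rows outside $G_a^+$ to zero. By Lemma 5.2(a), this removes total mass $o(n)$. Thus $P_a$ is substochastic, and

$$\max_{S\subseteq G_a,\,Y\subseteq G_{a+1}}\big|P_a(S,Y)-k|S||Y|/n\big|=o(n). \tag{10}$$

Fix $\varepsilon>0$. With probability at least $1-\ell\varepsilon$, the conclusion of Lemma 7.2 holds for all $\ell$ groups. Suppose that it does. Let $Z_1$ be the identity matrix on $G_1$, whose entries are at most $e^{\sigma_1}/n$ for $\sigma_1=s^\alpha$. For $a\le\alpha$, let $\sigma_{a+1}=C'(1+\sigma_a/s)$, and obtain $Z_{a+1}$ from $Z_aP_a$ by setting the entries above $e^{\sigma_{a+1}}/n$ to zero.

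Each multiplication loses mass $o(n)$ by (10), and each truncation loses $O(\varepsilon n)$ by Lemma 7.3. So $Z_{\alpha+1}$ has total mass $n/k-O(\varepsilon n)-o(n)$, and its entries are $O_\varepsilon(1/n)$. By (10), each row of $Z_{\alpha+1}P_{\alpha+1}$ is then within $\ell_1$-distance $o(1)$ of the constant row whose entries are $k/n$ times the corresponding row sum of $Z_{\alpha+1}$.

The matrix $\Pi=P_1\cdots P_{\alpha+1}$ dominates $Z_{\alpha+1}P_{\alpha+1}$ entrywise. Since $\varepsilon$ is arbitrary, we conclude that

$$\sum_{w\in G_1,\,y\in G_{\alpha+2}}\big(k/n-\Pi(w,y)\big)_+=o(n).$$

The analogous statement holds for $\Pi'=P_{\alpha+2}\cdots P_\ell$.

Give the cycle $(x_1,\dots,x_\ell)\in G_1\times\dots\times G_\ell$ the weight

$$\frac{\prod_{a=1}^\ell P_a(x_a,x_{a+1})}{\max\{\Pi(x_1,x_{\alpha+2}),\,\Pi'(x_{\alpha+2},x_1)\}},$$

where $0/0=0$. The total weight is $\sum_{w,y}\min\{\Pi(w,y),\Pi'(y,w)\}\ge n/k-o(n)$. Summing over one half of the cycle leaves at most the product of the entries along the other half. By substochasticity, the load on any arc is therefore at most its entry in $kP$.

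Average these packings over all sequences of $\ell$ distinct groups. A given ordered pair of groups is consecutive with probability $\ell/(k(k-1))$. Multiplying the average by $(k-1)/\ell$ thus gives a packing with capacities $P$, and

$$\operatorname{val}(P)\ge(1-1/k)\,n/\ell-o(n).$$

By Fatou's lemma, the same bound holds in expectation for uniform $z$. Apply Lemma 5.1, and then let $k\to\infty$. ∎

We can now identify both thresholds.

**Corollary 7.4.** *Let $n,s\to\infty$.*

*(a) $f(n,s)/(ns)\to1/2$ if and only if $\ln n=o(s)$.*

*(b) $f(n,s)/(ns)\to2/3$ if $2^s\le n\le2^{O(s)}$.*

*(c) $f(n,s)/(ns)\to1$ if and only if $(\ln\ln n)/\ln s\to\infty$.*

*Proof.* Sufficiency in (a) is Theorem 6.1 with $\lambda=0$. If $\ln n\ne o(s)$, then $n\ge e^{\lambda s}$ along a subsequence for some $\lambda>0$, and Theorem 3.1 applies with $F(\lambda)>1/2$.

For (b), apply Theorem 6.1 along subsequences on which $(\ln n)/s$ converges. The limit is at least $\ln2$.

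Sufficiency in (c) follows from Theorem 3.2 and $f(n,s)\le ns$. If the condition fails, then $\ln n\le s^\alpha$ along a subsequence for some fixed $\alpha$, and Theorem 7.1 applies. ∎

## 8 Conclusion and Future Work

For large bundles of equal size, we have characterized when half an exchange per good suffices to reach EF1 and when almost a full exchange per good is necessary. We have also determined the leading constant for exponentially many agents, outside one short interval of exponents.

Two gaps remain. For $\lambda_1<\lambda<\lambda_2$, we expect $F(\lambda)$ to be the correct value, but our argument averages affine bounds and only yields $\widehat F(\lambda)$. For $\ln n=s^\alpha$ with $\alpha>1$, we do not know the leading constant, or whether it increases in discrete steps as further cycle lengths become unavailable.

Our upper bounds use a fixed-point theorem and conditional distributions on large families of allocations. It would be interesting to attain them in polynomial time, and to find their analogues for non-additive utilities.
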